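# A short proof of the limit theorem for the Laplace likelihood of a first order moving average with a unit root

Claude

*Autonomous unpublished manuscript*

**Abstract:** Breidt, Davis, Hsu and Rosenblatt found the finite dimensional limit of the joint Laplace likelihood of the moving average $X_t=Z_t-\theta_0Z_{t-1}$ at the unit root $\theta_0=1$. Their calculation of pile-up probabilities starts from this limit. We derive it from the ordinary central limit theorem. A Lipschitz inequality allows the errors in the residuals to be held constant on finitely many blocks of time, and on each block the objective function is then that of a sample median. No functional limit theorem and no theorem on weak convergence to stochastic integrals is used. Invertible and non-invertible parameter values are handled together, and two moments of the noise suffice in place of four.

## 1. Introduction

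Consider the MA(1) model

$$X_t=Z_t-\theta_0Z_{t-1},\tag{1.1}$$

driven by independent and identically distributed (iid) noise with mean zero. When $\theta_0=1$, the Gaussian likelihood estimator converges at rate $1/n$ and equals 1 with positive limiting probability. For this pile-up effect, see Anderson and Takemura [1] and Davis and Dunsmuir [4]. Breidt, Davis, Hsu and Rosenblatt [2] took up the same question for the Laplace likelihood. Their main result, Theorem 2.1 of [2], gives the limit of the objective function on both sides of the unit root.

The proof in [2] begins by expanding each absolute residual about the true innovation. The increment is random and changes at every time point, so the terms of the expansion need separate arguments. The linear term is treated by adapting a theorem of Chan and Wei [3] on convergence to stochastic integrals. The remainder is treated through its conditional mean and variance, using the maximum of the increments and weak limits for the sums of their second, third and fourth powers. A parallel argument is outlined for the non-invertible side. Davis and Song [6] later developed general functional limit theorems for stochastic integrals of this kind, which they apply to Gaussian likelihoods in [5].

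Here we approximate first and expand afterwards. The whole objective function satisfies a Lipschitz inequality in the increments, so these may be replaced by increments that are constant on each of $m$ blocks. The only expansion left is for iid variables with a constant shift. This is the familiar calculation for the sample median, which we take from Pollard [11] and Hjort and Pollard [8, Sections 2A and 3A] and reproduce below. Blocking is also a classical device. It is used in Itô's construction of multiple integrals [9] and in proofs of convergence to stochastic integrals such as that of [3]. The saving comes from applying it to the nonlinear objective function itself, where one estimate serves for the linear term, the quadratic term and the remainder.

Section 2 states and proves the theorem. Section 3 discusses the assumptions, and shows that the condition imposed on the noise at the origin, which is implicit in [2], is necessary.

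## 2. Main result

Let $\theta_0=1$ and $\sigma=E|Z_t|$, and let $f$ and $F$ be the density and distribution function of $Z_t/\sigma$. Given $\theta$ and $z_{init}$, the residuals $z_0,\dots,z_n$ solve $z_t=X_t+\theta z_{t-1}$, $1\le t\le n$. The boundary condition is $z_0=z_{init}$ if $|\theta|\le1$, and $z_n=z_{init}+\sum_{t=1}^nX_t$ otherwise. The objective function of [2] and its local version are

$$\ell_n(\theta,z_{init})=\max(1,|\theta|)\sum_{t=0}^n|z_t|,\qquad
U_n(\beta,\alpha)=\frac1\sigma\Big[\ell_n\Big(1+\frac\beta n,\,Z_0+\frac{\alpha\sigma}{\sqrt n}\Big)-\ell_n(1,Z_0)\Big].$$

Let $(S,W)$ be the bivariate Brownian motion associated with the partial sums of $(Z_t/\sigma,\operatorname{sign}Z_t)$. Thus $\operatorname{Var}S(1)=EZ_t^2/\sigma^2$ and $\operatorname{Var}W(1)=\operatorname{Cov}(S(1),W(1))=1$. For given $(\beta,\alpha)$, put

$$H(s)=a(s)+\int_0^1k(s,t)\,dS(t),$$

where

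$$\begin{aligned}
a(s)&=\alpha e^{\beta s},& k(s,t)&=\beta e^{\beta(s-t)}1_{\{t<s\}},&&\text{if }\beta\le0,\\
a(s)&=\alpha e^{\beta(s-1)},& k(s,t)&=-\beta e^{\beta(s-t)}1_{\{t>s\}},&&\text{if }\beta>0.
\end{aligned}\tag{2.1}$$

**Theorem 2.1.** *Let $\theta_0=1$ in (1.1). Suppose that the $Z_t$ are iid with a density, that $EZ_t=0$, $E\operatorname{sign}(Z_t)=0$ and $EZ_t^2<\infty$, and that $F'(0)=f(0)$. Then the finite dimensional distributions of $\{U_n(\beta,\alpha):(\beta,\alpha)\in\mathbb R^2\}$ converge to those of*

$$U(\beta,\alpha)=\int_0^1H(s)\,dW(s)+f(0)\int_0^1H(s)^2\,ds.\tag{2.2}$$

**Remark.** Formula (2.2) combines (2.6) and (2.7) of [2]. For $\beta\le0$ its first term is an Itô integral. For $\beta>0$ that term is defined, as in [2], to be $\int_0^1a\,dW-\beta J$, where

$$J=\int_0^1e^{-\beta t}dS(t)\int_0^1e^{\beta s}dW(s)-\int_0^1\!\!\int_0^se^{\beta(s-t)}dS(t)\,dW(s)-1.\tag{2.3}$$

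The condition $F'(0)=f(0)$ holds whenever $f$ is continuous at zero, a property used without mention in the proof in [2].

*Proof.* By rescaling, take $\sigma=1$. Fix $(\beta,\alpha)$, let $n>2|\beta|$ and put $\theta=1+\beta/n$. The indices $i,j$ run over $0,\dots,n-1$. Constants $C$, and those implied by $O(\cdot)$, depend only on $\beta$, $\alpha$ and the law of $Z_0$. For a random vector $g=(g_i)$, write

$$L_n(g)=\sum_i\Big(\Big|Z_i+\frac{g_i}{\sqrt n}\Big|-|Z_i|\Big),\qquad \|g\|^2=\frac1n\sum_iEg_i^2.$$

*The residuals.* The scaled errors $d_t=\sqrt n(z_t-Z_t)$ satisfy

$$d_{i+1}=\sqrt n(\theta z_i-Z_i)=\theta d_i+\beta Z_i/\sqrt n,$$

with $d_0=\alpha$ if $\beta\le0$ and $d_n=\alpha$ if $\beta>0$. Put $h_i=d_i$ in the first case and $h_i=d_{i+1}$ in the second. In both cases the $i$th term of $\ell_n$ is $|Z_i+h_i/\sqrt n|$, and the recursion gives

$$h_i=\begin{cases}
\alpha\theta^{i}+\beta n^{-1/2}\sum_{j<i}\theta^{i-1-j}Z_j,&\beta\le0,\\[2pt]
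\alpha\theta^{i+1-n}-\beta n^{-1/2}\sum_{j>i}\theta^{i-j}Z_j,&\beta>0.
\end{cases}\tag{2.4}$$

The powers of $\theta$ here are bounded, so $Eh_i^2\le C$ and $Ed_n^2\le C$. The remaining term $t=n$ contributes at most $|\beta Z_n|/n+2|d_n|/\sqrt n$ to $U_n$ in absolute value. Hence

$$U_n(\beta,\alpha)=L_n(h)+o_p(1).\tag{2.5}$$

*A Lipschitz inequality.* Let $\rho(u)=E(|Z_0+u|-|Z_0|)$. Its derivative is $\rho'(u)=E\operatorname{sign}(Z_0+u)=2[F(0)-F(-u)]$, which is bounded and equals $2f(0)u+o(u)$ as $u\to0$. Therefore

$$\rho(u)=f(0)u^2+o(u^2)\ \text{ as }u\to0,\qquad|\rho'(u)|\le C|u|\ \text{ for all }u.\tag{2.6}$$

Let $\mathcal F_i$ be generated by $\{Z_j:j<i\}$ if $\beta\le0$ and by $\{Z_j:j>i\}$ if $\beta>0$. Suppose that each $g_i$, like $h_i$, is square integrable and $\mathcal F_i$-measurable. The difference $D_i=|Z_i+h_i/\sqrt n|-|Z_i+g_i/\sqrt n|$ then has conditional mean $\mu_i=\rho(h_i/\sqrt n)-\rho(g_i/\sqrt n)$ given $\mathcal F_i$, and

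$$|D_i|\le|h_i-g_i|/\sqrt n,\qquad|\mu_i|\le C(|h_i|+|g_i|)\,|h_i-g_i|/n.$$

The $D_i-\mu_i$ are martingale differences in forward or reversed time, so their sum has second moment at most $\sum_iED_i^2\le\|h-g\|^2$. The Cauchy–Schwarz inequality now gives

$$E|L_n(h)-L_n(g)|\le\big(1+C\|h\|+C\|g\|\big)\,\|h-g\|.\tag{2.7}$$

*Reduction to blocks.* For $m\le n$, divide the indices into the blocks $B_p=\{i:p/m\le i/n<(p+1)/m\}$, $p=0,\dots,m-1$. Define

$$\xi_p=\frac1{\sqrt n}\sum_{i\in B_p}Z_i,\qquad
\eta_p=\frac1{\sqrt n}\sum_{i\in B_p}\operatorname{sign}Z_i,\qquad
G_p=a\Big(\frac pm\Big)+\sum_{q=0}^{m-1}k\Big(\frac pm,\frac qm\Big)\xi_q,$$

and take $g_i=G_p$ for $i\in B_p$. By (2.1), $G_p$ involves only blocks strictly before $B_p$ if $\beta\le0$, and only blocks strictly after it if $\beta>0$. So $g_i$ is $\mathcal F_i$-measurable, and $G_p$ is independent of $\{Z_i:i\in B_p\}$. Also $EG_p^2\le C$.

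Compare $g_i$ with (2.4), using $\theta^r=e^{\beta r/n}+O(1/n)$ for $|r|\le n$. The constant term of $h_i-g_i$ is $O(1/m)$. The coefficient of $Z_j/\sqrt n$ is $O(1)$ for the at most $2n/m$ indices $j$ in the block of $i$, and $O(1/m)$ for all other $j$. Since the $Z_j$ are independent and centered, $E(h_i-g_i)^2\le C/m$. By (2.7),

$$E|L_n(h)-L_n(g)|\le C/\sqrt m.\tag{2.8}$$

*The limit for fixed $m$.* For a constant $u$, let

$$R_p(u)=\sum_{i\in B_p}\Big(\Big|Z_i+\frac u{\sqrt n}\Big|-|Z_i|\Big)-u\eta_p-\frac{f(0)u^2}m.$$

The quantity $|z+x|-|z|-x\operatorname{sign}z$ is bounded by $2|x|$ and vanishes when $|z|>|x|$. Thus

$$ER_p(u)=|B_p|\,\rho\Big(\frac u{\sqrt n}\Big)-\frac{f(0)u^2}m,\qquad
\operatorname{Var}R_p(u)\le4u^2P\Big(|Z_0|\le\frac{|u|}{\sqrt n}\Big).\tag{2.9}$$

As $n\to\infty$, both tend to zero uniformly for bounded $u$, the first by (2.6) and $|B_p|/n\to1/m$. Since $G_p$ is independent of the block $B_p$, conditioning on it gives, for all $\varepsilon,M>0$,

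$$P(|R_p(G_p)|>\varepsilon)\le CM^{-2}+\varepsilon^{-2}\sup_{|u|\le M}ER_p(u)^2.$$

So $R_p(G_p)=o_p(1)$, and summing over the blocks yields

$$L_n(g)=Q_m(\xi,\eta)+o_p(1),\qquad Q_m(\xi,\eta)=\sum_p\Big(G_p\eta_p+\frac{f(0)}mG_p^2\Big).\tag{2.10}$$

Here $Q_m$ is a polynomial in the $2m$ block sums, with coefficients that do not depend on $n$. The pairs $(\xi_p,\eta_p)$ are independent. By the bivariate central limit theorem, they converge jointly in distribution to the increments $(\Delta_pS,\Delta_pW)$ of $(S,W)$ over the intervals $[p/m,(p+1)/m]$. Hence

$$L_n(g)\xrightarrow{d}U^{(m)}(\beta,\alpha):=Q_m(\Delta S,\Delta W).\tag{2.11}$$

The block sums do not depend on $(\beta,\alpha)$. Therefore (2.11) holds jointly for any finite set of parameter values, whatever the signs of the $\beta$'s.

*The limit in $m$.* Let $H_m(s)=a([ms]/m)+\int_0^1k([ms]/m,[mt]/m)\,dS(t)$, where $[\cdot]$ is the integer part. Then

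$$U^{(m)}=\sum_pH_m(p/m)\,\Delta_pW+f(0)\int_0^1H_m(s)^2\,ds.$$

The constant terms of $H_m(s)$ and $H(s)$ differ by $O(1/m)$. So do their kernels, except on a $t$-interval of length $1/m$, where the difference is bounded. Thus $E(H_m(s)-H(s))^2\le C/m$, and $\int H_m^2\to\int H^2$ in $L^1$.

If $\beta\le0$, then $H_m$ is adapted to the filtration of $(S,W)$, and the sum converges to $\int H\,dW$ by the Itô isometry. If $\beta>0$, the sum is $\sum_pa(p/m)\Delta_pW-\beta J_m$, where

$$\begin{aligned}
J_m&=\sum_{q>p}e^{\beta(p-q)/m}\Delta_qS\,\Delta_pW\\
&=\Big(\sum_qe^{-\beta q/m}\Delta_qS\Big)\Big(\sum_pe^{\beta p/m}\Delta_pW\Big)-\sum_{q<p}e^{\beta(p-q)/m}\Delta_qS\,\Delta_pW-\sum_p\Delta_pS\,\Delta_pW.
\end{aligned}$$

The last sum has mean 1 and variance $O(1/m)$. The other sums on the second line, and $\sum_pa(p/m)\Delta_pW$, have deterministic or adapted integrands, and converge in $L^2$ to the corresponding integrals by the same isometry argument. So $J_m$ converges in probability to the variable $J$ in (2.3). For either sign of $\beta$, then, $U^{(m)}\to U$ in probability.

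Finally, let $\mathbf U_n$, $\mathbf U^{(m)}$ and $\mathbf U$ be the vectors of values at finitely many points $(\beta,\alpha)$, and let $\psi$ be a bounded Lipschitz function. By (2.5), (2.8) and (2.11),

$$\limsup_{n\to\infty}|E\psi(\mathbf U_n)-E\psi(\mathbf U)|\le\frac{C'}{\sqrt m}+|E\psi(\mathbf U^{(m)})-E\psi(\mathbf U)|,$$

where $C'$ does not depend on $m$. The right side tends to zero as $m\to\infty$, so $\mathbf U_n\xrightarrow{d}\mathbf U$. □

## 3. Remarks

**Remark 1.** The statement in [2] places no explicit condition on $f$ at zero. One is needed, since a density can be altered at a point, and the proof there replaces $f$ by $f(0)$ near the origin. Under the other assumptions of Theorem 2.1, the condition $F'(0)=f(0)$ is in fact necessary for the conclusion.

To see this, take $\beta=0$ and $m=1$. Neither (2.5) nor (2.9) uses the condition, and together with the central limit theorem they give

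$$U_n(0,\alpha)-n\rho(\alpha/\sqrt n)\xrightarrow{d}\alpha W(1).$$

Convergence of $U_n(0,\alpha)$ to $U(0,\alpha)=\alpha W(1)+f(0)\alpha^2$ therefore forces $n\rho(\alpha/\sqrt n)\to f(0)\alpha^2$ for every $\alpha$. These functions of $\alpha$ and their limit are convex and differentiable, so the derivatives converge too. At $\alpha=\mp1$ this says that

$$\sqrt n\,\big[F(\pm1/\sqrt n)-F(0)\big]\to\pm f(0).$$

Since $F$ is monotone, $F'(0)=f(0)$. Theorem 2.1 thus covers every case in which the assertion of [2] is true. For the limits that arise in regression when $F$ behaves differently at zero, see Knight [10].

**Remark 2.** The assumption $EZ_t^4<\infty$ in [2] enters through the variance of the remainder, which is expanded there in third and fourth powers of the random increments. In (2.9) the shift is a constant, so these powers never appear. Finite variance is also the setting of Herce [7] for least absolute deviation estimation of an autoregressive unit root.

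**Remark 3.** Like the theorem of [2], Theorem 2.1 concerns finite dimensional distributions. The further passage to local minimizers and their pile-up probabilities, which Section 3 of [2] makes under additional convergence assumptions, is not part of that theorem and is not treated here.
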